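# Exponentially many theorems per day: stronger guarantees from r-traders

Claude

*Autonomous unpublished manuscript*

Jakobsen [1] extended the logical inductor of Garrabrant et al. [2] with *r-traders*, which are run on exponentially many inputs each day. His main theorem says that a market they cannot exploit gives a high price on day $n$ to *most* of the theorems drawn by a polynomial-time sampler. He also introduced *restricted* r-traders, and asked whether they are too weak to give this guarantee. This note improves his theorem as follows.

* Over any consistent computably enumerable extension of Robinson arithmetic, "most" can be replaced by "all". If restricted r-traders may trade sentences of polynomial length, then they suffice, and the sampler can be replaced by any exponential-time listing of theorems of polynomial length (Theorem 2). In this setting they can simulate every r-trader that does not consult its plausible assessments (Theorem 6).
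* Over an arbitrary theory, with the same convention on length, restricted r-traders make the probability of a badly priced theorem negligible (Theorem 8).
* Over a complete decidable theory, no computable negligible bound holds for all deductive processes and markets, even with unrestricted r-traders (Theorem 9).

The main tool is a trader that bets on independent sentences and thereby makes the market evaluate a circuit of exponential size.

We know of no work on these questions after [1], but several ingredients are borrowed. Bets on independent sentences give the non-dogmatism results of [2, Section 4.6], and the idea that a wealthy trader can dictate prices appears in informal discussions of logical induction. Encoding gates in an equilibrium is standard in the theory of PPAD [4]. Our use of a nearly maximal history resembles the locking sequences of Blum and Blum [3]. Lemma 10 is a version of the block sensitivity argument of Nisan and Szegedy [7].

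## 1 r-traders and restricted r-traders

We use the framework of [2]. A *world* $W$ assigns 0 or 1 to each sentence and respects the propositional connectives. It is determined by its values on the *prime* sentences, those that are atomic or begin with a quantifier. A deductive process $\overline D$ is a computable increasing sequence of finite sets of sentences, and $\mathcal{PC}(D_n)$ is the set of worlds in which $D_n$ is true.

Throughout, $\Gamma$ is a consistent theory and $\overline D$ is $\Gamma$-complete. This means that the worlds lying in every $\mathcal{PC}(D_n)$ are exactly those satisfying all theorems of $\Gamma$. We call these worlds *consistent*. A market $\overline{\mathbb P}$ is a computable sequence of rational prices $\mathbb P_n(\phi)\in[0,1]$.

A *feature* is a straight-line program built from prices and rational constants by the four operations $+$, $\times$, $\max$ and $x\mapsto 1/\max(1,x)$. A strategy $T_n$ for day $n$ buys $T_n[\phi]$ shares of each of finitely many sentences $\phi$, where $T_n[\phi]$ is a feature in the prices up to day $n$. Its value in $W$ is
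$$W(T_n)=\sum_\phi T_n[\phi]\,\bigl(W(\phi)-\mathbb P_n(\phi)\bigr).$$
A trader's *plausible assessments* on day $n$ are the numbers $\sum_{i\le n}W(T_i)$ with $W\in\mathcal{PC}(D_n)$. It *exploits* the market if its plausible assessments, over all days, are bounded below but not above.

We write $\operatorname{clip}(x)=\min(1,\max(0,x))$. Polynomials used as bounds are nonconstant and have nonnegative integer coefficients. Sentences have the usual binary encoding.

**Definition 1.** Let $\ell$ be a polynomial. An *r-trader of reach $\ell$* is an algorithm that maps $(n,r)$ to a strategy $T_{n,r}$ in time polynomial in $n$. On day $n$ it plays $\sum_{|r|\le\ell(n)}T_{n,r}$. A *restricted r-trader of reach $\ell$* is run instead on all $(n,\phi)$ with $|\phi|\le \ell(n)$, and on this input it may trade only $\phi$.

In [1], these traders' features may also use their holdings and the infimum and supremum of their plausible assessments. We take these quantities to refer to the ends of earlier days. A trader whose features use only prices is *plain*.

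The main text of [1] takes $\ell(n)=n$, and its footnote 2 offers, for r-traders, a polynomial depending on the trader. We call the latter convention *polynomial reach*. It is natural for restricted traders too, since with reach $n$ they cannot trade a sampled sentence of length greater than $n$ on day $n$. As noted in [1], the construction of [2] gives markets that r-traders cannot exploit.

A sequence $\overline\Phi$ is *efficiently samplable* if $\Phi_n\sim A(U_n)$, where $A$ runs in polynomial time and $U_n$ is uniform on $\{0,1\}^n$.

**Theorem 1** (Theorem 2 of [1]). *If r-traders cannot exploit $\overline{\mathbb P}$, and $\overline\Phi$ is efficiently samplable and supported on theorems, then $\Pr[\mathbb P_n(\Phi_n)\ge1-\epsilon]\ge 1-\epsilon$ for each $\epsilon>0$ and all large $n$.*

Our main result removes the exceptional theorems. The minimum over an empty set is taken to be 1.

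**Theorem 2** (Uniform variation of Theorem 1). *Let $\Gamma$ be a consistent computably enumerable extension of Robinson arithmetic $\mathsf Q$, and let each $L_n$ be a finite set of theorems. Then*
$$\lim_{n\to\infty}\ \min_{\phi\in L_n}\mathbb P_n(\phi)=1$$
*in each of the following cases.*

*(a) Plain restricted r-traders of polynomial reach cannot exploit $\overline{\mathbb P}$, the sentences in $L_n$ have length polynomial in $n$, and $L_n$ can be listed in time $2^{\operatorname{poly}(n)}$.*

*(b) Plain r-traders of reach $n$ cannot exploit $\overline{\mathbb P}$, and $L_n$ is the support of $\Phi_n$ for an efficiently samplable $\overline\Phi$.*

*(c) Plain restricted r-traders of reach $n$ cannot exploit $\overline{\mathbb P}$, the sentences in $L_n$ have length at most $m(n)$, and $L_n$ can be listed in time $2^{O(m(n))}$. Here $m$ is an integer function computable in time polynomial in $n$, with $\log_2 n\le m(n)=o(n/\log n)$.*

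Case (b) turns the probability in Theorem 1 into exactly 1, without enlarging the class of traders. Cases (a) and (c) apply to the inductor built from restricted r-traders, under either convention on reach.

For example, [1] considers the sentences $\phi_{x,y}$ saying that $x$ is the first half of a preimage of $y$ under a one-way permutation. It suggests that restricted r-traders might leave the market uncertain about them. With the natural encoding, case (c) shows that on day $n$ *every* true $\phi_{x,y}$ with $|x|\le n/\log^2 n$ has price $1-o(1)$, however hard the permutation is to invert.

We prove Theorem 2 in the next two sections.

## 2 Computing with independent sentences

In Sections 2–4, $\Gamma$ is as in Theorem 2. Mostowski [6, Theorem 2] proved that there is a formula $\alpha(x)$ such that $\Gamma$ remains consistent when we add, for each number $i$, an arbitrarily chosen one of $\alpha(i)$ and $\neg\alpha(i)$. See also Kripke [5]. This is the only property of $\Gamma$ that the proofs use.

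Let $\alpha_i$ be $\alpha(i)$, with $i$ written as a closed term of length $O(\log i)$. For a nonempty binary string $u$, let $[u]$ be the conjunction over $i\le|u|$ of $\alpha_i$ if $u_i=1$ and $\neg\alpha_i$ if $u_i=0$. Then:

* $[u]$ has length $O(|u|\log(|u|+1))$, and $u$ can be recovered from it in polynomial time;
* $W([u])=1$ exactly when $u$ is a prefix of $W(\alpha_1)W(\alpha_2)\cdots$;
* each $[u]$ is true in some consistent world.

**Definition 2.** A family of features $X_{n,i}$, indexed by days $n$ and strings $i$ of polynomial length, is *efficient* if $X_{n,i}$ uses only prices up to day $n$ and its program is computable from $(n,i)$ in time polynomial in $n$.

Let $w(n)\ge\log_2 n$ be an integer function computable in time polynomial in $n$. The market *supports width $w$* if one of the following holds.

(i) Plain restricted r-traders of some reach $\ell$ with $w(n)\log w(n)=o(\ell(n))$ cannot exploit it.

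(ii) We have $w(n)=n+1$, and plain r-traders of reach $n$ cannot exploit it.

**Lemma 3.** *Suppose $\overline{\mathbb P}$ supports width $w$. Let $F_{n,g}(z)$, for $g\in\{0,1\}^{w(n)}$, be an efficient family of $[0,1]$-valued features that may also use variables $z_{g'}\in[0,1]$ with $g'\in\{0,1\}^{w(n)}$. Let $q$ be a polynomial and $\delta_n=2^{-2^{q(n)}}$. Then there is an efficient family $Z_{n,g}$ of $[0,1]$-valued features such that, at the market's prices,*
$$\bigl|Z_{n,g}-F_{n,g}\bigl((Z_{n,g'})_{g'}\bigr)\bigr|\le\delta_n$$
*for all large $n$ and all $g$.*

So the market solves an exponentially large system of equations involving the current day's prices, and traders can read off the solution. In the proof, each unknown is a conditional price. Any violated equation lets a trader multiply its capital by $4/3$ in some consistent world. This cannot happen where its capital is already close to the supremum.

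*Proof.* **Histories.** Let $\langle n\rangle$ be an efficient prefix-free code for $n$ of length $O(\log n)$, and let $N$ be a constant chosen below. The empty string $\lambda$ is a *history* of date 0. Suppose $h$ is a history of date less than $n$, with $n\ge N$ and $|h|\le\log_2 n$. Then for each $g\in\{0,1\}^{w(n)}$ and $b\in\{0,1\}$, the string $h\langle n\rangle gb$ is a history of date $n$, called a *child* of $h$.

The blocks $\langle n\rangle gb$ form a prefix-free set, so the histories form a tree. A history of date $n$ has length $O(w(n))$. In case (i), choose $N$ so that $|[h']|\le\ell(n)$ for every history $h'$ of date $n\geq N$. In case (ii), take $N=1$.

**The trader.** Put $\tau_n=2^{-w(n)-n}/(2n^2)$. For $h,n,g$ as above, write $p_b=\mathbb P_n([h\langle n\rangle gb])$ and define the features
$$v=\frac{p_1}{\max(\tau_n,p_0+p_1)},\qquad z(h,n,g)=\operatorname{clip}(3v-1),$$
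$$t=\frac{1+F_{n,g}\bigl((z(h,n,g'))_{g'}\bigr)}3,\qquad s=\max\Bigl(-1,\min\Bigl(1,\frac{3(t-v)}{\delta_n}\Bigr)\Bigr).$$
The constant $1/\delta_n$ is obtained by repeated squaring. We have $v\in[0,1]$ and $t\in[1/3,2/3]$. Define the *capital* of a history by
$$c(\lambda)=1,\qquad c(h\langle n\rangle gb)=c(h)\bigl(1+s(b-v)\bigr).$$
Each factor lies in $[0,2]$, so $0\le c(h)\le2^{|h|}$.

On day $n$, for every history $h'$ of date $n$ with parent $h$, the trader buys $c(h')-c(h)$ shares of $[h']$. This coefficient has a program of polynomial size, computable from $h'$. In case (i) the trader is therefore a plain restricted r-trader of reach $\ell$. In case (ii) it is a plain r-trader of reach $n$: on input $(n,r)$ with $|r|=n$, it handles the at most $8n$ histories of date $n$ whose last $g$ begins with $r$.

**Its assessments.** The two purchases belonging to $(h,n,g)$ together cost
$$c(h)\,s\,\bigl(p_1-v(p_0+p_1)\bigr).$$
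This is zero if $p_0+p_1\ge\tau_n$, and otherwise has absolute value at most $n\tau_n$. There are at most $2n\,2^{w(n)}$ pairs $(h,g)$ on day $n$. Hence that day's cost is at most $2^{-n}$ in absolute value, and the cumulative cost stays in $[-1,1]$.

Fix any world $W$ and day $n$. The histories of date at most $n$ that are prefixes of $W(\alpha_1)W(\alpha_2)\cdots$ form a path from the root to some $h^*$. The value of the trader's shares in $W$ telescopes to $c(h^*)-1$. Its assessment in $W$ is thus at least $c(h^*)-2\ge-2$.

Every nonempty history $h$ occurs as $h^*$ on its own date, in some consistent world. Since the trader does not exploit the market, $C=\sup_h c(h)$ is finite. Also $C\ge1$.

**Reading the solution.** Fix a history $h_0$ with $c(h_0)>3C/4$. For all large $n$ it has children of date $n$. Fix such an $n$ and any $g$, and consider the features belonging to $(h_0,n,g)$.

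If $v\le t-\delta_n/3$, then $s=1$, and the child with $b=1$ has capital $(2-v)c(h_0)\ge\frac43c(h_0)>C$. If $v\ge t+\delta_n/3$, then $s=-1$, and the child with $b=0$ has capital $(1+v)c(h_0)>C$. Both are impossible.

So $3v-1$ is within $\delta_n$ of $3t-1$, which is the value of $F_{n,g}$. That value lies in $[0,1]$, so clipping $3v-1$ does not increase the distance. Set $Z_{n,g}=z(h_0,n,g)$. This family is efficient because $h_0$ is a fixed finite string. ∎

A sequence of acyclic circuits is *uniform of width $w$* if the gates of the $n$th circuit have names in $\{0,1\}^{w(n)}$, and the type and inputs of gate $g$ are computable from $(n,g)$ in time polynomial in $n$.

**Corollary 4.** *Suppose $\overline{\mathbb P}$ supports width $w$, and consider a uniform sequence of circuits of width $w$.*

*(a) If the circuits consist of Boolean constants and NAND gates, then there is an efficient $[0,1]$-valued family that equals the values of all gates for all large $n$.*

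*(b) Suppose the circuits have polynomial depth, their gates are the four feature operations, and their inputs form an efficient family with values in $[-1,1]$. Then for every polynomial $e$ there is an efficient family that is within $2^{-e(n)}$ of the values of all gates for all large $n$.*

*Proof.* Treat unused names as constant gates.

(a) Let $\rho(x)=\operatorname{clip}(3x-1)$. For a NAND gate $g$ with inputs $a,b$, put $F_{n,g}=1-\rho(z_a)\rho(z_b)$. For a constant gate, use that constant. Apply Lemma 3, noting that $\delta_n\le1/4$. A number within $1/4$ of a bit is sent to that bit by $\rho$. By induction through the circuit, $\rho(Z_{n,g})$ is the value of $g$.

(b) Let $d=d(n)$ be a polynomial bound on the depth. All gate values have absolute value at most $B=2^{2^d}$. Write $y_g=B(2z_g-1)$. For a gate $g$ applying the operation $o$ to $a,b$, put
$$F_{n,g}=\operatorname{clip}\bigl(\tfrac12+o(y_a,y_b)/(2B)\bigr).$$
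For an input gate, use its feature in place of $o(y_a,y_b)$. Apply Lemma 3 and let $Y_{n,g}=B(2Z_{n,g}-1)$.

Each operation is $2B$-Lipschitz in the maximum norm on $[-B,B]^2$, and clipping does not affect the true values. So the largest error $E_j$ of $Y_{n,g}$ over gates of depth at most $j$ satisfies $E_0\le2B\delta_n$ and $E_j\le2BE_{j-1}+2B\delta_n$. Hence $E_d\le(4B)^{d+1}\delta_n$. This is at most $2^{-e(n)}$ for a sufficiently large polynomial $q$. ∎

We will use part (a) with the standard tableau construction. Suppose $m(n)\ge\log_2n$ is polynomially bounded and computable in polynomial time. If a predicate of $(n,x)$, with $|x|\le m(n)$, is decidable in time $2^{O(m(n))}$, then there are uniform Boolean circuits of width $O(m(n))$ containing its value for every $x$. Use one tableau for each $x$, and name a gate by $x$, a time, a tape position and an index within the cell.

## 3 Buying every underpriced theorem

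The deductive process may be very slow, so a buyer has to limit its unsettled purchases. The next lemma implements the waiting strategy of [1, 2] with a fixed schedule. It holds for every $\Gamma$.

**Lemma 5.** *Let $L_n$ be a computable sequence of finite sets of theorems. The days can be divided into consecutive finite intervals, called epochs, with the following properties.*

*(a) The first day of the epoch containing $n$ is computable in time polynomial in $n$.*

*(b) Let $\epsilon>0$. Suppose a trader never sells, buys on day $n$ only sentences of $L_n$ with price at most $1-\epsilon$, and buys at most 2 shares per epoch. If it buys infinitely many shares in total, it exploits the market.*

*Proof.* Run a machine in rounds, and let $t_k$ be the number of steps it has taken at the end of round $k$, with $t_0=0$. In round $k+1$ it searches for a day $d$ such that $\bigcup_{j\le t_k}L_j$ is true throughout $\mathcal{PC}(D_d)$. It then idles for $d$ steps. The search ends by compactness and $\Gamma$-completeness.

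Let the $k$th epoch be $(t_{k-1},t_k]$. Simulating $n$ steps gives (a).

For (b), the purchases of epoch $k$ are worth 1 per share in all plausible worlds from epoch $k+2$ onwards. Thus at most 4 shares are ever unsettled, and all assessments are at least $-4$. In a consistent world, every share gives a profit of at least $\epsilon$. ∎

*Proof of Theorem 2.* Fix a rational $\epsilon\in(0,1/2)$ and define
$$\xi_n(\phi)=\operatorname{clip}\Bigl(\frac{1-\epsilon-\mathbb P_n(\phi)}{\epsilon}\Bigr).\tag{1}$$
This equals 1 when $\mathbb P_n(\phi)\le1-2\epsilon$, and 0 when $\mathbb P_n(\phi)\ge1-\epsilon$. We first define sentences $\phi_{n,i}$ and an efficient family $x_{n,i}\in[0,1]$.

In case (b), the indices are the seeds $i\in\{0,1\}^n$. Put $\phi_{n,i}=A(i)$ and $x_{n,i}=\xi_n(A(i))$. The market supports width $n+1$.

In case (a), choose a polynomial $m$ that bounds the lengths and for which the listing takes time $2^{O(m(n))}$. In both (a) and (c), the market supports every constant integer multiple of $m$ as a width. The indices are now the sentences $\phi$ of length at most $m(n)$, with $\phi_{n,\phi}=\phi$. Corollary 4(a) gives an efficient family $e_{n,\phi}$ that equals the indicator of $\phi\in L_n$ for all large $n$. Put $x_{n,\phi}=e_{n,\phi}\,\xi_n(\phi)$.

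In every case, the sum $X_n=\sum_i x_{n,i}$ is computed by a binary tree of supported width. (Strings that are not sentences contribute zero.) By Corollary 4(b), there is an efficient feature $Y_n\ge0$ with $|Y_n-X_n|\le2^{-n}$ for all $n\ge N$, for some $N$. Take $N$ large enough that the indicators $e_{n,\phi}$ are also correct from day $N$ onwards. Set $Y_n=0$ for $n<N$.

Use the epochs of Lemma 5, and let
$$y_n=\min(1,Y_n),\qquad \beta_n=\prod_{\substack{j<n\\ j\text{ in the epoch of }n}}(1-y_j).$$
On each day $n\ge N$, buy
$$\frac{\beta_n\,x_{n,i}}{\max(1,Y_n)}$$
shares of $\phi_{n,i}$, for every $i$. This trader belongs to the class named in the relevant case of the theorem. It buys only members of $L_n$, at prices below $1-\epsilon$.

The number of shares bought on day $n$ is within $2^{-n}$ of $\beta_ny_n$. So the number bought in an epoch $I$ is within $\sum_{n\in I}2^{-n}$ of
$$\sum_{n\in I}\beta_ny_n=1-\prod_{n\in I}(1-y_n).\tag{2}$$
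In particular, it is at most 2.

Suppose some $\phi\in L_n$ has price at most $1-2\epsilon$ on a day $n\ge N$. Then $X_n\ge1$ and $y_n\ge1/2$, so (2) is at least $1/2$ for that day's epoch. If this happened on infinitely many days, the trader would buy infinitely many shares, because the errors sum to at most 1. It would then exploit the market by Lemma 5. Hence $\min_{\phi\in L_n}\mathbb P_n(\phi)>1-2\epsilon$ for all large $n$. ∎

Exchanging buying and selling gives the corresponding statement for sets of refutable sentences: their maximum price tends to 0.

## 4 Simulating stronger traders

Section 5 of [1] asks for an inductor that r-traders can exploit and restricted r-traders cannot. Over arithmetic and with polynomial reach, any such r-trader would have to use its plausible assessments.

**Definition 3.** A *shallow exponential-time trader* prints its day-$n$ strategy, in time $2^{\operatorname{poly}(n)}$, as a circuit of polynomial depth over the four feature operations. The inputs are the constants $\pm1$ and prices from days up to $n$. The outputs are the coefficients $T_n[\phi]$. All sentences mentioned have length polynomial in $n$.

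**Theorem 6.** *Let $\Gamma$ be as in Theorem 2. If a market is exploited by a trader in one of the following classes, then it is exploited by a trader in each of them:*

1. *plain restricted r-traders of polynomial reach;*
2. *r-traders of polynomial reach that may use their holdings, but not their plausible assessments;*
3. *shallow exponential-time traders.*

*Proof.* The first class is contained in the second. A trader in the second class can be written as one in the third by recomputing its holdings from day 1. Each day adds polynomial depth, since sums over $r$ and over sentences can be formed by binary trees. Its rational constants can be built from $\pm1$ in polynomial depth.

Now suppose that the first class cannot exploit $\overline{\mathbb P}$, so the market supports every polynomial width. Let $T$ be in the third class, and let $p(n)$ bound the lengths of its sentences.

Pad its circuit into polynomially many layers, with gates named by strings of polynomial length, using $\max(x,x)$ to copy values. Arrange that the first layer lists the constants and all prices $\mathbb P_j(\phi)$ with $j\le n$ and $|\phi|\le p(n)$, in a fixed order. Arrange also that gate $\phi$ of the last layer is $T_n[\phi]$.

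The wiring is computable in exponential time. By Corollary 4(a), there are efficient features $e^1_{g,a}$, $e^2_{g,a}$ and $e_{g,o}$ which, for large $n$, indicate whether $a$ is the first input of $g$, whether it is the second input, and whether $g$ has operation $o$. The value $V_g$ of gate $g$ then satisfies
$$V_g=\sum_o e_{g,o}\cdot o\Bigl(\sum_a e^1_{g,a}V_a,\ \sum_a e^2_{g,a}V_a\Bigr),$$
where $a$ ranges over the previous layer and the unary operation ignores its second argument.

These equations describe uniform circuits of polynomial width and depth. Corollary 4(b) gives efficient features $T'_n[\phi]$ within $2^{-n-p(n)-1}$ of $T_n[\phi]$, for all large $n$ and all $|\phi|\le p(n)$. They define a plain restricted r-trader $T'$ with $|W(T'_n)-W(T_n)|\le2^{-n}$ for all large $n$ and every world $W$.

The assessments of $T$ and $T'$ therefore differ by a bounded amount. Since $T'$ does not exploit the market, neither does $T$. ∎

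## 5 Labeled stocks and arbitrary theories

We now drop the assumption that $\Gamma$ contains arithmetic. Section 3 of [1] proposes attaching labels to stocks, in the hope that prices will depend on the label. Labels can already be written into sentences, and for these labels restricted r-traders remove almost all of the price difference.

Fix a tautology $\top$ and let $\bot=\neg\top$. Define
$$\phi^\lambda=\phi,\qquad\phi^{u0}=(\phi^u\wedge\top),\qquad\phi^{u1}=(\phi^u\vee\bot).$$
Every world gives $\phi^u$ and $\phi$ the same value.

**Lemma 7.** *Suppose plain restricted r-traders of polynomial reach cannot exploit $\overline{\mathbb P}$. Then for all polynomials $p,q$ and all large $n$,*
$$|\mathbb P_n(\phi^u)-\mathbb P_n(\phi)|\le2^{-2^{q(n)}}\quad\text{whenever }|\phi|,|u|\le p(n).$$
*Moreover, plain r-traders of polynomial reach cannot exploit $\overline{\mathbb P}$.*

*Proof.* Let the polynomial $\ell(n)$ bound the lengths of these sentences $\phi^u$, and put $K_n=\bigl(p(n)2^{2^{q(n)}}\bigr)^2$. Consider each pair $(\psi,\psi^b)$, with $b\in\{0,1\}$, whose members have length at most $\ell(n)$. With $\Delta=\mathbb P_n(\psi^b)-\mathbb P_n(\psi)$, buy $K_n\Delta$ shares of $\psi$ and sell $K_n\Delta$ shares of $\psi^b$.

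A sentence belongs to at most three pairs, which can be computed from it. So this is a plain restricted r-trader. Each pair earns $K_n\Delta^2\ge0$ in every world. The total earnings must be finite, so eventually $|\Delta|\le K_n^{-1/2}$ for every pair. Adding at most $p(n)$ differences proves the first claim.

Let $T$ be a plain r-trader whose reach and running time are bounded by $p$. Its coefficients have absolute value at most $2^{2^{O(p(n))}}$. Replace each purchase of $\phi$ in $T_{n,r}$ by the same purchase of $\phi^r$.

Given $\psi$, we can list in polynomial time all pairs $(\phi,r)$ with $\phi^r=\psi$. The new trader is therefore a plain restricted r-trader. There are $2^{O(p(n))}$ purchases on day $n$. By the first claim with a sufficiently large $q$, the two strategies differ in value by at most $2^{-n}$ in every world, for all large $n$. Hence $T$ cannot exploit the market. ∎

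**Theorem 8** (Variation of Theorem 1 for arbitrary theories). *Suppose plain restricted r-traders of polynomial reach cannot exploit $\overline{\mathbb P}$. Let $\overline\Phi$ be efficiently samplable and supported on theorems. Then for every $\epsilon>0$ and every positive integer $k$,*
$$\sum_n n^k\Pr[\mathbb P_n(\Phi_n)<1-\epsilon]<\infty.$$

In particular, the exceptional probability is *negligible*: for each $k$ it is eventually below $n^{-k}$.

*Proof.* Fix a rational $\epsilon\in(0,1/2)$ and let $\pi_n=\Pr[\mathbb P_n(\Phi_n)\le1-2\epsilon]$. It suffices to show that $\sum_n n^k\pi_n<\infty$. Take the epochs of Lemma 5 for the supports of the $\Phi_n$.

We define a plain r-trader that is active on day $n$ only when $|r|=\sum_{j\le n}j^{k+1}$. It reads $r$ as a list containing $j^k$ seeds of length $j$ for each day $j\le n$, in order. To a seed $\sigma$ for day $j$ it associates $x_\sigma=\xi_j(A(\sigma))$, as in (1). For each seed $\sigma$ for day $n$, it buys
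$$2^{-|r|}\,x_\sigma\prod_{\sigma'}(1-x_{\sigma'})$$
shares of $A(\sigma)$. The product runs over the earlier entries of the list that belong to the same epoch.

Summing over $r$ takes an expectation over independent seeds. The number of shares bought in an epoch $I$ is therefore $\mathbb E\bigl[1-\prod_\sigma(1-x_\sigma)\bigr]$, with the product over all seeds for that epoch. This is at most 1. With $s_I=\sum_{n\in I}n^k\pi_n$, it is at least
$$1-\prod_{n\in I}(1-\pi_n)^{n^k}\ \ge\ 1-e^{-s_I}\ \ge\ \tfrac12\min(1,s_I).$$
By Lemmas 5 and 7, the trader buys finitely many shares in total. Thus $\sum_I\min(1,s_I)<\infty$. Each $s_I$ is finite, so $\sum_Is_I<\infty$. ∎

## 6 Complete decidable theories

Without an assumption on the theory, Theorem 2 is false and the negligible bound of Theorem 8 is best possible.

**Theorem 9.** *Let $\Gamma$ be a complete, consistent, decidable first-order theory, such as Presburger arithmetic. There is an efficiently samplable $\overline\Phi$, supported on theorems, with the following property. For every computable negligible $\nu:\mathbb N\to\mathbb Q_{>0}$, there are a $\Gamma$-complete deductive process and a market such that*
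$$\Pr[\mathbb P_n(\Phi_n)\le1/2]\ge\nu(n)\quad\text{for infinitely many }n,$$
*and no r-trader of polynomial reach exploits the market, even using its holdings and plausible assessments.*

The market will occasionally doubt a set of theorems. A trader's profit is a low-degree polynomial in the indicator of that set, and the next lemma lets us make the profit small.

**Lemma 10.** *Let $f$ be a real function on the subsets of a finite set $S$, given by a polynomial of degree at most $d\ge1$ in the indicator variables. Suppose $f(\emptyset)=0$ and $|f|\le M$, where $M>0$. Let $\eta>0$. In any partition of $S$ into $\mu\ge4d^2M/\eta$ blocks, there is a block on all of whose subsets $|f|\le\eta$.*

*Proof.* Otherwise, each block contains a set on which $|f|>\eta$. After possibly negating $f$, we obtain disjoint sets $B_1,\dots,B_a$ with $a\ge\mu/2$ and $f(B_i)>\eta$.

Select each $B_i$ independently with probability $t$, and let $G(t)$ be the expected value of $f$ on the union of the selected sets. Then $G$ is a polynomial of degree at most $d$, with $|G|\le M$ on $[0,1]$. The Markov brothers' inequality gives $|G'(0)|\le2d^2M$. But $G'(0)=\sum_if(B_i)>\mu\eta/2\ge2d^2M$. ∎

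*Proof of Theorem 9.* There is a unique consistent world $W^*$, and it is computable. Using the labels of Section 5, let $\theta_r$ be the sentence $\forall x\,\bigl((x=x)^r\bigr)$. These are distinct prime theorems. Put $\Phi_n=\theta_{U_n}$. For $S\subseteq\{0,1\}^n$, let $W^S$ be the world that differs from $W^*$, among prime sentences, exactly on the $\theta_r$ with $r\in S$.

We use one result from [2, Section 5.1]: given a day-$i$ strategy and the earlier prices, one can compute rational day-$i$ prices at which the strategy has value at most $2^{-i}$ in every world. The rest is a finite-injury construction.

**Accounts.** Enumerate all *accounts* $(T^j,b_j)$. Here $b_j$ is a positive integer and $T^j$ is an r-trader with a polynomial $p_j$ bounding its reach and running time. Invalid or late outputs count as empty trades. Put
$$K_j^n(W)=b_j+\sum_{i\le n}W(T_i^j).$$
Account $j$ is *solvent* on day $n$ if $K_j^n\ge1$ throughout $\mathcal{PC}(D_n)$. This is decidable once the first $n$ days have been constructed. A trader that exploits the market has an account that is always solvent and whose values $K_j^n(W)$, for $W\in\mathcal{PC}(D_n)$, are unbounded.

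We maintain a finite set $J$ of solvent accounts, with positive rational weights $a_j$. At the end of each day, insolvent accounts are removed for good. The construction runs in stages $k=1,2,\dots$, with stage $k$ ending on day $n_k$. Initially $n_0=0$ and $J=D_0=\emptyset$. The invariant is
$$\sum_{j\in J}a_jK_j^n(W)\le\sum_{i\le n}2^{-i}+2\sum_{k\ge1:\,n_k\le n}2^{-k}\quad\text{for all }W\in\mathcal{PC}(D_n).\tag{3}$$
The right side is below 3. Thus $\sum_ja_j\le3$, and $K_j^n\le M_j:=3/a_j$ on $\mathcal{PC}(D_n)$.

**Starting stage $k$.** Put $\eta=2^{-k}/3$. For $j\in J$, let $\mu_j(n)$ be the least power of two that is at least $4p_j(n)^2M_j/\eta$. Choose $n=n_k\ge n_{k-1}+2$ so that no $\theta_r$ with $|r|=n$ occurs in $D_{n_{k-1}}$, and
$$\prod_{j\in J}\mu_j(n)\le\min(2^n,1/\nu(n)).$$
The product is polynomially bounded in $n$, so a search finds such an $n$. Weights stay fixed until the end of the stage.

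**Days $n_{k-1}<i<n$.** For each of the first $i$ prime sentences, except the $\theta_r$ with $|r|=n$, add to the deductive process the sentence or its negation, whichever is true in $W^*$. As in the Budgeter of [2], scale $T_i^j$ by
$$\gamma_j=1\Big/\max\Bigl(1,\ \max_{W\in\mathcal{PC}(D_i)}\frac{-W(T_i^j)}{K_j^{i-1}(W)}\Bigr).$$
Only finitely many distinct terms occur in the inner maximum, so this is a feature of the day-$i$ prices. Choose these prices so that $\sum_{j\in J}a_j\gamma_jW(T_i^j)\le2^{-i}$ in every world.

On $\mathcal{PC}(D_i)$, each $K_j^{i-1}(W)+\gamma_jW(T_i^j)$ is nonnegative. If $\gamma_j<1$, then $j$ is insolvent and is removed. The remaining accounts have $\gamma_j=1$, so (3) is preserved.

**Day $n$.** For $S\subseteq\{0,1\}^n$, consider the pricing $\mathbb P^S=(W^*+W^S)/2$. Let $f_j(S)$ be the value of $T_n^j$ in $W^*$ at these prices. Its value in $W^S$ is then $-f_j(S)$, and $f_j(\emptyset)=0$.

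Each $T_{n,r}^j$ mentions at most $p_j(n)$ prime sentences, and the holdings and assessments it reads are already fixed. So $f_j$ is a sum of functions that each depend on at most $p_j(n)$ indicator variables. It therefore has degree at most $p_j(n)$.

Start with $S=\{0,1\}^n$, and go through $j\in J$ in increasing order.

* If some $S'\subseteq S$ has $|f_j(S')|>M_j$, replace $S$ by $S'$ and stop. We say that the stage *fails at $j$*.
* Otherwise, divide $S$ into $\mu_j(n)$ equal blocks. By Lemma 10, we can replace $S$ by a block on all of whose subsets $|f_j|\le\eta$.

If the stage never fails, it *succeeds*, and then $|S|\ge\nu(n)2^n$.

Set $\mathbb P_n=\mathbb P^S$ for the final $S$. Obtain $D_n$ from $D_{n-1}$ by adding two kinds of sentences. First, add $\theta_r\leftrightarrow\theta_{r'}$ for all $r,r'\in S$. Second, for every prime sentence occurring in a strategy of an account in $J$ up to day $n$, except the $\theta_r$ with $r\in S$, add the sentence or its negation according to $W^*$.

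Both $W^*$ and $W^S$ lie in $\mathcal{PC}(D_n)$. Every world in $\mathcal{PC}(D_n)$ agrees with one of them on all sentences traded by these accounts.

If the stage fails at $j$, then $j$ loses more than $M_j$ in one of these two worlds and is removed. The accounts before $j$, or all accounts if the stage succeeds, change in value by at most $\eta$. Those that remain increase the left side of (3) by at most $3\eta=2^{-k}$.

After a failure at $j$, give new weights to the solvent accounts after $j$. After a success, consider the first account not yet considered, and add it to $J$ if it is solvent. In either case, choose the new weights so small that these accounts together contribute at most $2^{-k}$ in every world. This preserves (3).

**Verification.** The construction is computable. Only theorems enter $\overline D$, and every prime sentence is eventually decided by it. So $\overline D$ is $\Gamma$-complete.

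A failing stage removes an account and adds none. Hence infinitely many stages succeed, and every account is eventually considered. An account that is always solvent enters $J$ and stays there. Its weight changes only when a stage fails at a smaller index, which happens finitely often. By (3), its plausible values are bounded above. So no r-trader exploits the market.

At the end of each successful stage, $\mathbb P_n(\theta_r)=1/2$ for all $r\in S$, and $|S|\ge\nu(n)2^n$. ∎

## 7 Open problems

Theorem 6 does not cover r-traders that consult their plausible assessments. Our simulation is approximate, and such a trader could amplify an old approximation error on a much later day. Can restricted r-traders simulate these traders too? This does not affect Theorems 2 and 8, whose hypotheses involve only plain traders.

Can the bound $o(n/\log n)$ in Theorem 2(c) be raised to a constant multiple of $n$? The logarithm comes from writing down the indices of the independent sentences. We also do not know whether exponential time in Theorem 2(a) can be replaced by exponential space.

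Finally, the cryptographic aim of [1] remains interesting. Over arithmetic, restricted r-traders do not achieve it, because they can communicate through the prices of other stocks. A model that keeps one-way permutations hard may have to limit which prices a trader can read, as well as which stocks it can trade.
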